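# Sharp Objective & Duality Gap Complexity for Min-Max Problems with PL Condition, and a Statistical–Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples are needed to solve smooth stochastic min-max problems to high accuracy under Polyak-Łojasiewicz (PL) conditions and mean-squared smoothness. If the objective is $\mu$-PL in $x$ and $\mu_y$-strongly concave in $y$, then $(1+o(1))\big(\frac{\sigma_x^2}{2\mu}+\frac{\sigma_y^2}{2\mu_y}\big)/\epsilon$ stochastic gradients are necessary and sufficient for an $\epsilon$-duality gap. The leading term has **no condition number** and equals that of a decoupled convex-concave quadratic. We also find the exact leading term for the objective gap when only the primal function is PL. Finally, we show that replacing strong concavity by a second PL condition creates an **unconditional statistical–computational gap**. With $T$ samples of additive noise, exhaustive search attains a duality gap of $O(\sigma^2/(\mu T))$. Every randomized algorithm that makes at most $\exp(c\sqrt d)$ queries loses a factor of order $\kappa$, the condition number, and this factor is tight.

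## 1 Introduction

Deep AUC maximization and distributionally robust learning lead to problems of the form
$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $\mathcal Y\subseteq\mathbb R^{d'}$ is closed and convex, $f$ is smooth but non-convex in $x$, and only stochastic gradients are available. PL conditions allow such problems to be solved globally with $O(1/\epsilon)$ samples (Liu et al., 2020; Yang et al., 2020).

The coefficient of $1/\epsilon$ in the known bounds contains high powers of the condition number $\kappa$. Guo et al. (2023) set out to reduce these powers. With variance reduction, their duality gap bound is $\kappa^4$ times the bound for strongly-convex strongly-concave problems. They close this gap, up to logarithms, only when $f$ is almost convex.

Two questions remain. How much of the dependence on $\kappa$ is really caused by non-convexity? And does strong concavity in $y$ offer anything that a PL condition in $y$ does not? We answer both under the mean-squared smoothness assumption used for variance reduction.

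- **Algorithm.** We analyze a stage-wise descent ascent method with a recursive gradient estimator. It spends almost all of its samples at a single point. The error of that batch acts as a fixed linear perturbation of $f$, and we show that the method does not amplify it.
- **Exact rates.** The method is minimax optimal for both gaps as $\epsilon\to0$, including the leading constant (Theorems 1 and 2). For the duality gap, condition numbers appear only in an additive $\log(1/\epsilon)$ term, and almost convexity is unnecessary.
- **Hardness.** Under the two-sided PL condition, a rate free of $\kappa$ is still statistically possible for additive noise, but it takes exponentially many queries (Theorem 3). This happens in a class that descent ascent solves at a linear rate when there is no noise.

**Table 1.** Coefficient of $\sigma^2/(\mu\epsilon)$ as $\epsilon\to0$, when all PL and concavity moduli equal $\mu$, $\sigma_x=\sigma_y=\sigma$, $\kappa=\ell/\mu$, and the weak convexity parameter is of order $\ell$. Logarithms are omitted for earlier work. BV means bounded variance, and MS adds mean-squared smoothness. Our objective gap entries assume the primal PL condition. All duality gap entries assume the $x$-side PL condition.

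| Method | $y$-side | Oracle | Objective gap | Duality gap |
|---|---|---|---|---|
| Stoc-AGDA (Yang et al., 2020; see Guo et al., 2023) | PL | BV | $\kappa^5$ | $\kappa^7$ |
| PES-OGDA (Guo et al., 2023) | strongly concave | BV | $\kappa^4$ | $\kappa^5$ |
| Smoothed-AGDA (Yang et al., 2022; see Tyurin et al., 2026) | PL | BV | $\kappa^3$ | – |
| PES-STORM (Guo et al., 2023) | strongly concave | MS | $\kappa^2$ | $\kappa^4$ |
| **Theorems 1, 2** | strongly concave | MS | $\Theta(\kappa)$ | $1+o(1)$, optimal |
| **Theorems 1, 3** | PL | MS | $\Theta(\kappa)$ | $\Theta(\kappa)$, uniformly in the dimension |

## 2 Related Work

### 2.1 Non-Convex Min-Max Optimization

Most work on non-convex strongly-concave problems concerns stationary points (Lin et al., 2020; Luo et al., 2020). Tight stochastic lower bounds for that task were recently given by Zhou (2026) and Zhang et al. (2026). Pan and Li (2026) separate the $y$-side PL condition from strong concavity in the deterministic setting.

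Without concavity or a PL condition, stationary points are exponentially hard to find. This was shown for coupled constraints by Daskalakis et al. (2021) and for product constraints by Bernasconi et al. (2026), following Bernasconi and Castiglioni (2026). Our Lemma 8 adapts an idea from the last two papers: many copies of a variable, with graded quadratic coefficients, absorb the feedback from a gate. We need a version with dimension-free Euclidean constants, and we must place it inside a game that is PL on both sides.

Lemma 7 is a smooth variant of the path construction of Hirsch et al. (1989), with nearly orthogonal vertices in the spirit of Rubinstein (2016). Lemma 9 is motivated by the Lipschitz contraction of the sphere of Benyamini and Sternfeld (1983). We also use standard ways of hiding information: random directions (Carmon et al., 2020), thin slabs (Risteski and Li, 2016), and rare informative samples (Arjevani et al., 2023).

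### 2.2 PL Games

PL games were studied by Nouiehed et al. (2019), Yang et al. (2020) and Guo et al. (2023). Chen et al. (2022) treat finite sums and list the online setting as future work. Our inner loop is their SPIDER-GDA, which builds on Nguyen et al. (2017) and Fang et al. (2018). The rapidly growing batches come from Frostig et al. (2015). The Moreau envelope argument in Lemma 5 follows Davis and Drusvyatskiy (2019) and Jin et al. (2020). Our contribution to the upper bounds is the sharp analysis.

For PL minimization, variance reduction already gives a leading term $\widetilde O(\sigma^2/(\mu\epsilon))$ (Li et al., 2021). Lower bounds in other oracle models appear in Yue et al. (2023) and Masiha et al. (2026). Classical sharp asymptotics (Polyak and Juditsky, 1992) require an isolated solution with a nonsingular Jacobian. We assume neither isolated solutions nor second derivatives.

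## 3 Preliminaries

Norms are Euclidean, and Frobenius for matrix variables. The letters $c,C$ denote positive universal constants that may change between occurrences. Write $z=(x,y)$ and
$$P(x)=\max_{y\in\mathcal Y}f(x,y),\qquad D(y)=\inf_x f(x,y),\qquad \mathrm{Gap}(z)=P(x)-D(y).$$
With $P_*=\inf P$, let
$$p(x)=P(x)-P_*,\qquad h(z)=P(x)-f(z),\qquad \Phi=p+h.$$
The quantity $p$ is the objective gap. Weak duality gives $\Phi\le2\,\mathrm{Gap}$.

**Assumption 1.** The oracle $\mathcal G=(\mathcal G_x,\mathcal G_y)$ satisfies $\mathbb E\,\mathcal G(z;\xi)=\nabla f(z)$ and
$$\mathbb E\|\mathcal G_x-\nabla_xf\|^2\le\sigma_x^2,\qquad \mathbb E\|\mathcal G_y-\nabla_yf\|^2\le\sigma_y^2,$$
$$\mathbb E\|\mathcal G(z;\xi)-\mathcal G(z';\xi)\|^2\le\ell^2\|z-z'\|^2 .$$

**Assumption 2.** For every $y$, the function $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le\ell$.

**Remark.** Assumption 1 makes $f$ $\ell$-smooth, so Assumption 2 always holds with $\rho=\ell$.

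An algorithm *with $T$ samples* has independent seeds $\xi_1,\dots,\xi_T$. A *query* returns $\mathcal G(z;\xi_i)$ for an adaptively chosen $z$ and $i$. Algorithms may be randomized and may know all parameters of the problem class. The noise is *additive* if $\mathcal G(z;\xi)-\nabla f(z)$ does not depend on $z$.

## 4 PL-Strongly-Concave and Two-Sided PL Problems

A function $g$ is $\mu$-PL if it is bounded below and $\|\nabla g\|^2\ge2\mu(g-\inf g)$. We use four conditions.

- **(SC)** Every $f(x,\cdot)$ is $\mu_y$-strongly concave on $\mathcal Y$.
- **($y$-PL)** $\mathcal Y=\mathbb R^{d'}$ and every $-f(x,\cdot)$ is $\mu_y$-PL.
- **(primal PL)** $P$ is $\mu$-PL.
- **($x$-PL)** Every $f(\cdot,y)$ is $\mu$-PL.

We take $\mu,\mu_y\le\ell$ and put $\kappa_x=\ell/\mu$ and $\kappa_y=\ell/\mu_y$. A problem is *two-sided PL* if ($x$-PL) and ($y$-PL) both hold. The next lemma collects known facts (Yang et al., 2020; Guo et al., 2023). All proofs are in the appendices.

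**Lemma 1.** Let $f$ be smooth and satisfy (SC) or ($y$-PL). Then ($x$-PL) implies (primal PL) and the existence of a saddle point.

## 5 Algorithm and Objective Gap Convergence

**Algorithm 1: Stage-wise recursive descent ascent.** The input is a point $\bar z_0$, a number $\theta\in(0,1)$, and integers $n,K\ge1$. Set
$$\alpha=\frac{\theta^2}{\ell\kappa_y^2},\qquad N=\Big\lceil\frac{\kappa_x\kappa_y^2}{\theta^4}\Big\rceil,\qquad m=\Big\lceil\Big(1+\frac{\kappa_x}{\kappa_y}\Big)\frac N{\theta^2}\Big\rceil .$$
For $k=1,\dots,K$:

1. Put $z_0=\bar z_{k-1}$. Let $v_0=(v_0^x,v_0^y)$ be the average of $\mathcal G(z_0;\xi)$ over $n_k=\lceil\theta^{K-k}n\rceil$ fresh seeds.
2. For $t=0,\dots,N-1$, set
$$x_{t+1}=x_t-\alpha v_t^x,\qquad y_{t+1}=\mathrm{Proj}_{\mathcal Y}\big(y_t+v_t^y/(2\ell)\big).$$
Obtain $v_{t+1}$ by adding to $v_t$ the average of $\mathcal G(z_{t+1};\xi)-\mathcal G(z_t;\xi)$ over $m$ fresh seeds.
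3. Draw $\bar z_k$ uniformly from $z_0,\dots,z_{N-1}$.

Return $\bar z_K$.

Given $\Delta\ge\Phi(\bar z_0)$, define
$$\mathcal R=\theta^{-10}\kappa_x^2\kappa_y^3(\kappa_x+\kappa_y)\log(2+\Delta/\epsilon).$$
Throughout, $\theta\le\theta_0$ for a sufficiently small universal constant $\theta_0$.

**Theorem 1.** Consider problems that satisfy Assumptions 1 and 2, (primal PL), and either (SC) or ($y$-PL). Let
$$\mathcal V_{\rm obj}=\frac1{2\mu}\Big(\sigma_x+\sigma_y\sqrt{\frac{\mu+\rho}{\mu_y}}\Big)^2 .$$

(a) With suitable $n$ and $K$, Algorithm 1 achieves $\mathbb E\,p(\bar x_K)\le\epsilon$ using at most $(1+C\sqrt\theta)\mathcal V_{\rm obj}/\epsilon+C\mathcal R$ queries.

(b) Suppose $\rho+\mu+\mu_y\le\ell$. Any algorithm that achieves expected objective gap $\epsilon$ on all such problems with $\Phi(0)\le\Delta$ needs at least $\mathcal V_{\rm obj}/\epsilon-20\mathcal V_{\rm obj}/\Delta$ samples, however many queries it makes.

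**Remark.** Letting $\theta\to0$ slowly shows that the optimal complexity is $(1+o(1))\mathcal V_{\rm obj}/\epsilon$. Non-convexity multiplies the cost of the dual noise by $1+\rho/\mu$. Under the primal PL condition, the almost-convex regime $\rho=O(\mu)$ of Guo et al. is therefore exactly the regime in which this factor stays bounded.

## 6 Duality Gap Convergence

Under ($x$-PL) the factor $1+\rho/\mu$ disappears, although the error criterion is stronger.

**Theorem 2.** Consider problems that satisfy Assumption 1, ($x$-PL) and (SC). Let
$$\mathcal V_{\rm gap}=\frac{\sigma_x^2}{2\mu}+\frac{\sigma_y^2}{2\mu_y}.$$

(a) With suitable $n$ and $K$, Algorithm 1 achieves $\mathbb E\,\mathrm{Gap}(\bar z_K)\le\epsilon$ using at most $(1+C\theta)\mathcal V_{\rm gap}/\epsilon+C\mathcal R$ queries.

(b) Any algorithm that achieves expected duality gap $\epsilon$ on all such problems with $\Phi(0)\le\Delta$ needs at least $\mathcal V_{\rm gap}/\epsilon-20\mathcal V_{\rm gap}/\Delta$ samples, however many queries it makes.

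**Remark.** Earlier analyses first bound a primal potential and then convert it into a duality gap, which costs condition numbers. We avoid the conversion. If $(e^x,e^y)$ is the error of the first batch of a stage, the ascent steps nearly maximize the tilted function $f+\langle e^y,y\rangle$. This leaves $y$ suboptimal for $f$ by at most about $\|e^y\|^2/(2\mu_y)$. Because $f$ has a saddle point, the tilted primal function is bounded below. Descent on it brings the average of $\|\nabla_xf\|^2$ down to about $\|e^x\|^2$.

## 7 A Statistical–Computational Gap without Concavity

**Theorem 3.** Consider two-sided PL problems under Assumption 1, with $\mu_y=\mu$, $\sigma_x=\sigma_y=\sigma>0$ and $d'=d$. Let $\kappa=\ell/\mu$.

(a) If $\mathrm{Gap}(0)\le\Delta$, two runs of Algorithm 1 achieve expected duality gap $\epsilon$ using
$$O\Big(\frac{\kappa\sigma^2}{\mu\epsilon}+\kappa^6\log(2+\Delta/\epsilon)\Big)\ \text{queries}.$$

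(b) If $\mathrm{Gap}(0)\le\Delta$ and the noise is additive, an algorithm with $T$ samples and finitely many queries achieves expected duality gap at most $5\sigma^2/(\mu T)$.

(c) There are universal constants $c,c',\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $d\ge\kappa^2$, $T\ge1$, and put
$$\epsilon_T=c'\,\frac{\kappa\sigma^2}{\mu T}.$$
For every randomized algorithm with $T$ samples and at most $\exp(c\sqrt d)$ queries, there is a problem with additive noise and $\mathrm{Gap}(0)\le8\epsilon_T$ on which its output $\hat z$ satisfies $\mathbb E\,\mathrm{Gap}(\hat z)\ge\epsilon_T$.

**Remark.** The instances in Theorem 2(b) are two-sided PL and have additive noise, so the rate in (b) is optimal up to a constant. Parts (a) and (c) show that algorithms with fewer than $\exp(c\sqrt d)$ queries lose a factor $\Theta(\kappa)$. Theorem 2 shows that strong concavity on one side removes the loss.

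We outline the proof of (c). Any nearly stationary point of the empirical objective has a small duality gap, so all such points must be hidden.

We start from a two-sided PL game in which the maximizer must move along a secret direction to close the gap. We then erase the slope in that direction on a thin slab. The slab now contains critical points of the maximizer's objective that are far from optimal. These are saddles with many ascending and many descending directions. Lemma 8 perturbs such a saddle so that its critical points lie only at the end of an exponentially long hidden path, and we restore the slope there.

The result is PL on both sides up to a small additive error. A linear term on each side, too weak for $T$ samples to detect, pays for this error and makes both PL conditions exact.

## 8 Conclusion

Under mean-squared smoothness, we have found the exact leading sample complexity of PL-strongly-concave problems for the objective gap and the duality gap. For two-sided PL problems, we have shown that avoiding exponentially many queries costs a factor $\Theta(\kappa)$ in samples. We have not optimized the additive term $\mathcal R$ or the exponent $\sqrt d$, and Theorem 3 treats equal moduli only.

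## Appendix A. Auxiliary Lemmas

In Appendices A and B we divide $f$ by $\ell$, so that $\ell=1$, $\kappa_x=1/\mu$ and $\kappa_y=1/\mu_y$. The first lemma is the usual gradient flow argument (Karimi et al., 2016).

**Lemma 2.** Let $g$ be smooth and $\mu$-PL with $\inf g=0$. Then $g$ has a minimizer within distance $R=\sqrt{2g(x)/\mu}$ of $x$. Moreover, for every $\gamma>0$,
$$\min_{x'}\Big\{g(x')+\frac\gamma2\|x'-x\|^2\Big\}\le\frac{\gamma}{\gamma+\mu}g(x).$$

*Proof.* Along the gradient flow, $\sqrt{2g/\mu}$ tends to zero and decreases at least at unit rate in arc length. So for each $r\in[0,R]$ there is $x'$ with $\|x'-x\|\le r$ and $g(x')\le\frac\mu2(R-r)^2$. Take $r=R$ and $r=\mu R/(\gamma+\mu)$. ∎

**Lemma 3.** Assume (SC) or ($y$-PL). Then $P$ is $2\kappa_y$-smooth, and $\nabla P(x)=\nabla_xf(x,\hat y)$ for every maximizer $\hat y$ of $f(x,\cdot)$. Moreover,
$$\|\nabla P(x)-\nabla_xf(x,y)\|^2\le6\kappa_yh(x,y),\qquad \sqrt{h(x',y)}\le\sqrt{h(x,y)}+\sqrt{3\kappa_y/2}\,\|x'-x\|.\tag{2}$$
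For any vector $\varepsilon$, the point $y^+=\mathrm{Proj}_{\mathcal Y}(y+\frac12(\nabla_yf(x,y)+\varepsilon))$ satisfies
$$h(x,y^+)\le\big(1-\tfrac{\mu_y}2\big)h(x,y)+\tfrac14\|\varepsilon\|^2-\tfrac12\|y^+-y\|^2.\tag{3}$$

*Proof.* Under either condition, optimality of $\hat y$ at $x$ gives
$$0\le P(x')-f(x',\hat y)\le\tfrac{\kappa_y}2\|\nabla_yf(x',\hat y)-\nabla_yf(x,\hat y)\|^2\le\tfrac{\kappa_y}2\|x'-x\|^2 .$$
This proves the claims about $P$. Hence $h(\cdot,y)$ is nonnegative and $3\kappa_y$-smooth, which gives (2).

For (3), let $q(s)=\langle\nabla_yf(x,y),s\rangle-\|s\|^2$ on $\mathcal Y-y$. Some $s$ has $q(s)\ge\mu_yh/2$. Indeed, take $s=\nabla_yf/2$ under ($y$-PL), and $s=\frac{\mu_y}2(\hat y-y)$ under (SC). The vector $s^+=y^+-y$ maximizes $q+\langle\varepsilon,\cdot\rangle$, so
$$q(s^+)\ge q(s)+\langle\varepsilon,s-s^+\rangle+\|s-s^+\|^2\ge q(s)-\tfrac14\|\varepsilon\|^2 .$$
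Finally, smoothness gives $f(x,y^+)-f(x,y)\ge q(s^+)+\frac12\|s^+\|^2$. ∎

*Proof of Lemma 1.* The function $P$ is bounded below by any value of $D$. By Lemma 3,
$$\|\nabla P(x)\|^2\ge2\mu\big(P(x)-D(\hat y)\big)\ge2\mu\,p(x).$$
By Lemma 2, $P$ has a minimizer. There the first inequality shows $\mathrm{Gap}(x,\hat y)=0$. ∎

## Appendix B. One Stage Analysis

Fix a stage, and condition on $z_0$ and on the first batch. Write
$$v_t=\nabla f(z_t)+\varepsilon_t,\qquad\varepsilon_t=e+\zeta_t,\qquad e=v_0-\nabla f(z_0).$$
Then $\zeta_t$ is a martingale with $\zeta_0=0$ and
$$\mathbb E\|\zeta_t\|^2\le\frac1m\sum_{i<t}\mathbb E\|z_{i+1}-z_i\|^2.$$
Let $[\,\cdot\,]$ denote the conditional expectation averaged over $t=0,\dots,N-1$. A subscript $0$ on $p$, $h$ or $\Phi$ denotes the value at $z_0$. Define
$$X=[\|v^x\|^2],\qquad Y=\kappa_y^2[\|y_{t+1}-y_t\|^2],\qquad H=\kappa_y[h],\qquad Z=\kappa_y(\kappa_x+\kappa_y)[\|\zeta\|^2],$$
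$$W=\|e^x\|^2+\kappa_y^2\|e^y\|^2+\theta^2\mu\Phi_0 .$$
These quantities are finite by Assumption 1.

**Lemma 4.** Assume (SC) or ($y$-PL), and that $P$ is bounded below. Then $X\le CW$, $Z\le C\theta^2W$, and
$$(1-\theta)H\le\tfrac12\kappa_y^2\|e^y\|^2+C\theta^2W,\tag{4}$$
$$[\|\nabla P\|^2]+\tfrac12X\le2\theta^2\mu p_0+\Big(\sqrt{\|e^x\|^2+Z}+\sqrt{6H}\Big)^2 .\tag{5}$$

*Proof.* Since $\kappa_y\alpha\le1/4$, smoothness of $P$ gives
$$P(x_{t+1})\le P(x_t)-\tfrac\alpha2\|\nabla P(x_t)\|^2-\tfrac\alpha4\|v_t^x\|^2+\tfrac\alpha2\|v_t^x-\nabla P(x_t)\|^2 .$$
Summing, and using (2) and $1/(\alpha N)\le\theta^2\mu$, proves (5).

By (2) and Young's inequality,
$$(1-\theta\mu_y/2)\,h(z_{t+1})\le h(x_t,y_{t+1})+3\kappa_y^2\alpha^2\theta^{-1}\|v_t^x\|^2 .$$
Insert (3), sum over $t$, and multiply by $2\kappa_y^2/N$. This gives
$$(1-\theta)H+Y\le2\theta^4\mu h_0+\tfrac12\kappa_y^2\|e^y\|^2+\tfrac12Z+6\theta^3X.\tag{6}$$

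The martingale bound and the choice of $m$ give $Z\le\theta^2(\theta^4X+Y)$. So (6) gives $H+Y\le C(W+\theta^3X)$, while (5) gives $X\le C(W+H+Z)$. For small $\theta$ it follows that $X+Y+H\le CW$ and $Z\le C\theta^2W$. Substituting these bounds in (6) proves (4). ∎

In the next two lemmas, $\mathbb E$ also averages over the first batch.

**Lemma 5.** Under the hypotheses of Theorem 1,
$$\mathbb E\,p(\bar x_k)\le(1+C\sqrt\theta)\frac{\mathcal V_{\rm obj}}{n_k}+C\theta^2\Phi_0,\qquad\mathbb E\,h(\bar z_k)\le C\frac{\mathcal V_{\rm obj}}{n_k}+C\theta^2\Phi_0 .$$

*Proof.* Let $r=1+\rho/\mu\le2\kappa_x$. Fix $\lambda\in[\sqrt\theta,1/\sqrt\theta]$ and put $\gamma=\rho+\lambda(\rho+\mu)$. Define
$$P_\gamma(x)=\min_{x'}\{P(x')+\tfrac\gamma2\|x'-x\|^2\},$$
and let $\tilde x_t$ attain the minimum at $x=x_t$. Then
$$P_\gamma(x_{t+1})\le P_\gamma(x_t)-\gamma\alpha\langle v_t^x,x_t-\tilde x_t\rangle+\tfrac12\gamma\alpha^2\|v_t^x\|^2 .$$
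Weak convexity, the bound $f(\tilde x_t,y_t)\le P(\tilde x_t)$, and Lemma 2 give
$$\begin{aligned}\langle v_t^x,x_t-\tilde x_t\rangle&\ge P(x_t)-P_\gamma(x_t)-h(z_t)+\tfrac{\gamma-\rho}2\|x_t-\tilde x_t\|^2-\|\varepsilon_t^x\|\,\|x_t-\tilde x_t\|\\&\ge\frac{\mu}{\gamma+\mu}p(x_t)-h(z_t)-\frac{\|\varepsilon_t^x\|^2}{2(\gamma-\rho)}.\end{aligned}$$
Sum over $t$ and apply Lemma 2 to $P_\gamma(x_0)-P_*$. Since $(\gamma+\mu)/\mu=(1+\lambda)r$, we obtain
$$[p]\le(1+\lambda^{-1})\frac{\kappa_x}2[\|\varepsilon^x\|^2]+(1+\lambda)\,r\Big([h]+\frac\alpha2X\Big)+\theta^2p_0.\tag{7}$$

Put $U=\kappa_x\|e^x\|^2+r\kappa_y\|e^y\|^2+\theta^2\Phi_0$. Then $rW/\kappa_y\le2U$, so Lemma 4 gives
$$\kappa_x[\|\varepsilon^x\|^2]\le\kappa_x\|e^x\|^2+C\theta^2U,\qquad r[h]\le\tfrac12r\kappa_y\|e^y\|^2+C\theta U,\qquad r\alpha X\le C\theta^2U .$$
Let $A=\kappa_x\sigma_x^2/2$ and $B=r\kappa_y\sigma_y^2/2$, so that $\mathcal V_{\rm obj}=(\sqrt A+\sqrt B)^2$. We have $\mathbb EU\le2\mathcal V_{\rm obj}/n_k+\theta^2\Phi_0$, which proves the bound on $h$. From (7),
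$$\mathbb E\,p(\bar x_k)\le\frac{(1+\lambda^{-1})A+(1+\lambda)B+C\sqrt\theta\,\mathcal V_{\rm obj}}{n_k}+C\theta^2\Phi_0 .$$
Take for $\lambda$ the point of $[\sqrt\theta,1/\sqrt\theta]$ nearest to $\sqrt{A/B}$, or any point if $A=B=0$. Then $A/\lambda+\lambda B\le2\sqrt{AB}+\sqrt\theta(A+B)$, and the bound on $p$ follows. ∎

**Lemma 6.** Under the hypotheses of Theorem 2,
$$\mathbb E\,\mathrm{Gap}(\bar z_k)\le(1+C\theta)\frac{\mathcal V_{\rm gap}}{n_k}+C\theta^2\Phi_0 .$$

*Proof.* Let $(x_*,y_*)$ be a saddle point and put $\hat f(x,y)=f(x,y)+\langle e^y,y-y_*\rangle$. Hats denote quantities defined from $\hat f$. We first show that
$$\big|\sqrt h-\sqrt{\hat h}\big|\le\sqrt{\kappa_y/2}\,\|e^y\|.\tag{8}$$
Let $\tilde y$ maximize $\hat f(x,\cdot)$. Strong concavity gives $\|y-\tilde y\|^2\le2\kappa_y\hat h(x,y)$. For any $y'\in\mathcal Y$ it also gives
$$f(x,y')-f(x,y)\le\hat h(x,y)-\tfrac{\mu_y}2\|y'-\tilde y\|^2+\|e^y\|\big(\|y'-\tilde y\|+\|\tilde y-y\|\big).$$
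The right side is at most $(\sqrt{\hat h}+\sqrt{\kappa_y/2}\|e^y\|)^2$. Exchanging $f$ and $\hat f$ completes the proof of (8).

Next, $\hat P(x)\ge f(x,y_*)\ge P_*$, so $\hat P$ is bounded below. By (8),
$$\hat p_0\le\hat h(x_0,y_*)+f(x_0,y_*)-P_*\le2p_0+\kappa_y\|e^y\|^2,\qquad\hat h_0\le2h_0+\kappa_y\|e^y\|^2 .$$

We have $v_t=\nabla\hat f(z_t)+(e^x,0)+\zeta_t$. Thus Lemma 4 applies to $\hat f$ with no constant dual error, and with $\hat W=\|e^x\|^2+\theta^2\mu\hat\Phi_0$. It gives $\hat H+Z\le C\theta^2\hat W$. Since $\nabla_x\hat f=\nabla_xf$, inequalities (2), (5) and (8) give
$$[\|\nabla_xf\|^2]\le\|e^x\|^2+2\theta^2\mu\hat p_0+C\theta\hat W,\qquad[h]\le(1+\theta)\tfrac{\kappa_y}2\|e^y\|^2+C\theta\hat W .$$
By ($x$-PL), $\mathrm{Gap}\le h+\frac{\kappa_x}2\|\nabla_xf\|^2$. Therefore
$$[\mathrm{Gap}]\le(1+C\theta)\big(\tfrac{\kappa_x}2\|e^x\|^2+\tfrac{\kappa_y}2\|e^y\|^2\big)+C\theta^2\Phi_0 .$$
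Averaging over the first batch finishes the proof. ∎

## Appendix C. Proof of Theorems 1, 2 and 3(a), (b)

*Proof of Theorems 1(a) and 2(a).* Let $(\mathcal V,\beta)$ be $(\mathcal V_{\rm obj},\sqrt\theta)$ or $(\mathcal V_{\rm gap},\theta)$, respectively. Lemmas 5 and 6 give, for small $\theta$,
$$\mathbb E\Phi(\bar z_k)\le C\mathcal V/n_k+\tfrac\theta2\,\mathbb E\Phi(\bar z_{k-1}).$$
Take $K=1+\lceil\log_2(2+\Delta/\epsilon)\rceil$. Since $n_k\ge\theta^{K-k}n$, unrolling gives
$$\mathbb E\Phi(\bar z_{K-1})\le C\mathcal V/(\theta n)+\epsilon.$$
Apply Lemma 5 or 6 once more, in stage $K$. The expected error is at most $(1+C\beta)\mathcal V/n+\theta\epsilon$. This is at most $\epsilon$ for some $n\le1+(1+C\beta)\mathcal V/\epsilon$. The number of queries is at most $n/(1-\theta)+K+2KNm$, as required. ∎

*Proof of Theorems 1(b) and 2(b).* For $x,y,a\in\mathbb R$ let
$$f_a(x,y)=\tfrac A2x^2+Bxy-\tfrac{\mu_y}2y^2-a(\sigma_xx+\sigma_yy).$$
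The oracle returns $\nabla f_\xi$ with $\xi\sim\mathcal N(a,1)$.

For Theorem 2 take $A=\mu$ and $B=0$. Then
$$\mathrm{Gap}(x,y)=\frac{(\mu x-a\sigma_x)^2}{2\mu}+\frac{(\mu_yy+a\sigma_y)^2}{2\mu_y}.$$

For Theorem 1 take $A=-\rho$ and $B=\sqrt{(\mu+\rho)\mu_y}$. The Hessian has the form $\mathrm{diag}(\mu,0)-ww^\top$ with $\|w\|^2=\rho+\mu+\mu_y$, so its operator norm is at most $\ell$. Here
$$p(x)=\frac{\big(\mu x-a(\sigma_x+B\sigma_y/\mu_y)\big)^2}{2\mu}.$$

In both cases the error is a weighted sum of squared errors of estimators of $a$, with total weight $\mathcal V$. Also $\Phi(0)\le2\mathcal Va^2$.

Give $a$ the prior density $a_0^{-1}\cos^2(\pi a/(2a_0))$ on $[-a_0,a_0]$, where $a_0^2=\Delta/(2\mathcal V)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of every estimator below by the reciprocal of the sum of the Fisher informations of the data and the prior. Here that bound is $1/(T+\pi^2/a_0^2)$. Hence $\epsilon\ge\mathcal V/(T+2\pi^2\mathcal V/\Delta)$. ∎

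*Proof of Theorem 3(a), (b).* By Lemma 1, applied to each side, $P$ and $-D$ are $\mu$-PL and $\min P=\max D$. So the duality gap is the sum of the primal and dual objective gaps. For (a), apply Theorem 1 to each of them with $\rho=\ell$ and $\theta=\theta_0$. In this case $\mathcal V_{\rm obj}\le3\kappa\sigma^2/\mu$.

For (b), Lemma 2 places a saddle point in the ball of radius $\sqrt{2\Delta/\mu}$. The average of the oracle over all $T$ seeds is $\nabla f+\bar e$, where $\bar e$ does not depend on $z$ and $\mathbb E\|\bar e\|^2\le2\sigma^2/T$. Minimize the norm of this average over a net of the ball with mesh $\sigma/(10\ell\sqrt T)$. The minimizer satisfies
$$\|\nabla f\|\le2\|\bar e\|+\sigma/(10\sqrt T).$$
Now use $\mathrm{Gap}\le\|\nabla f\|^2/(2\mu)$ and $(2\sqrt2+0.1)^2/2<5$. ∎

## Appendix D. A Saddle with Hidden Critical Points

Notation introduced from here on is independent of Appendices A–C. For $a<b$, let $\chi_{a,b}$ be a fixed nonincreasing $C^\infty$ function that equals $1$ on $(-\infty,a]$ and $0$ on $[b,\infty)$. A smooth map is *regular* if it and its first two derivatives are bounded, in operator norm, by universal constants. In particular, these bounds do not depend on the dimension or on the path length $J$ below.

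### D.1 Gates

Let $\eta=10^{-4}$ and $n_0=10d_0$, and split $\mathbb R^{n_0}$ into ten blocks of size $d_0$. Let $u_1,\dots,u_{J+3}$ be unit vectors, with $u_j$ supported on block $j\bmod10$. Any ten consecutive vectors are then orthonormal. In Appendices D and E we assume
$$|\langle u_i,u_j\rangle|\le\eta\qquad(i\ne j).\tag{9}$$

Let $z$ be a vector or a matrix with at least $n_0$ rows; the $u_j$ are padded with zeros when necessary. For $1\le j\le J+1$, put $W_j=\{i\ge1:|i-j|\le2\}$ and
$$o_i=\|z^\top u_i\|^2,\qquad L_j=\sum_{i\in W_j}2^{i-j}o_i,\qquad R_j=\|z\|^2-\sum_{i\in W_j}o_i .$$
Let $\phi_1=\chi_{2.5,3}$, and let $\phi_j=\chi_{2.5,3}\,(1-\chi_{0.9,1})$ for $j\ge2$. Define the *gates*
$$s_j(z)=\phi_j(L_j)\,\chi_{\eta,2\eta}(R_j).$$
Gate $j$ is *active* if $s_j(z)>0$. All derivatives of an inactive gate vanish. The last gate $A=s_{J+1}$ is the *alarm*.

Let $I$ be the set of active $j\le J$. Let $z^\perp$ be the projection of the columns of $z$ onto the orthogonal complement of $\{u_j:j\in I\}$. For vectors $z$, define
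$$U(z)=5\sum_{j\le J}s_j(z)\,u_j .$$

**Lemma 7.**

(i) If gate $j$ is active, then $\|z\|<4$. If also $j\ge2$, then $o_i>0.1$ for some $i\in W_j$.

(ii) Any two active gates are consecutive. The maps $s_j$ and $U$ are regular.

(iii) If $A(z)<1$, then either $\|z^\perp\|\ge0.01$ or $s_j(z)=1$ for some $j\le J$.

(iv) If $z$ is a vector and $A(z)<1$, then $\|z-U(z)\|\ge0.01$.

*Proof.* (i) We have $\|z\|^2\le4L_j+R_j<16$. For $j\ge2$ we have $L_j>0.9$, and the weights in $L_j$ sum to less than $8$.

(ii) Let $j<j'$ be active. For $i\notin W_j$, condition (9) gives $\sqrt{o_i}\le\sqrt{2\eta}+20\eta$, so $o_i\le3\eta$. Hence
$$3>L_j\ge2^{j'-j}(L_{j'}-24\eta)\ge0.89\cdot2^{j'-j}.$$
This forces $j'=j+1$. Regularity follows from this and (i).

(iii) Suppose $\|z^\perp\|^2<\eta$. If $I$ were empty, we would have $\|z\|^2<\eta$ and $s_1=1$, a contradiction. So take $j\in I$.

For $|j'-j|\le1$ we have $I\subseteq W_{j'}$. Therefore $R_{j'}\le\eta$, and $L_{j'}$ exceeds $\sum_{i\in I}2^{i-j'}o_i$ by at most $4\eta$. If $\phi_j(L_j)=1$, then $s_j=1$. If $L_j>2.5$, then $L_{j+1}\in[1.2,1.6]$ and $s_{j+1}=1$. In the remaining case $j\ge2$ and $L_j<1$, so $L_{j-1}\in[1.7,2.1]$ and $s_{j-1}=1$. The gate found is not the alarm, since $A<1$.

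(iv) Subtracting $U(z)$ leaves the component $z^\perp$ unchanged. If instead $s_j=1$, then $|\langle u_j,z-U(z)\rangle|\ge5-4$. ∎

### D.2 Perturbing a quadratic saddle

**Lemma 8.** There are universal constants $k_0,c_0$ such that, with $q=(2k_0+1)n_0^2$, there are regular functions $\psi$ and $A_1\ge0$ on $\mathbb R^q\times\mathbb R^q$ satisfying
$$A_1(a,b)<1\quad\Longrightarrow\quad\|(a+\nabla_a\psi,\;-b+\nabla_b\psi)\|\ge c_0 .$$

*Proof.* View $a$ and $b$ as tuples of $n_0\times n_0$ matrices indexed by $k=-k_0,\dots,k_0$. Change variables to
$$\beta_k=\frac{a_k-b_k}{\sqrt2},\qquad\alpha_k=\frac{a_k+b_k}{\sqrt2}-\frac k{800}\beta_k .$$
Regard $\beta$ as a single matrix with $n_0$ rows. Put $\alpha_{jk}=\alpha_k^\top u_j$ and $\beta_{jk}=\beta_k^\top u_j$, and define
$$H_j=\sum_k\langle\beta_{jk},U(\alpha_{jk})\rangle,\qquad\psi=-\sum_{j\le J}s_j(\beta)H_j,$$
$$A_1=A(\beta)+\sum_{j\le J}s_j(\beta)\sum_kA(\alpha_{jk}).$$
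Once $k_0$ is fixed, Lemma 7 shows that $\psi$ and $A_1$ are regular. The change of variables and its inverse are then bounded too. So it suffices to bound from below the $(\alpha,\beta)$-gradient of
$$g=\tfrac12\|a\|^2-\tfrac12\|b\|^2+\psi=\langle\alpha,\beta\rangle+\sum_k\frac k{800}\|\beta_k\|^2+\psi .$$

Assume $A_1<1$. The projection of $\nabla_\alpha g$ away from the active vectors $u_j$, $j\le J$, equals $\beta^\perp$. By Lemma 7(iii), either $\|\nabla_\alpha g\|\ge0.01$ and we are done, or $s_j(\beta)=1$ for some $j\le J$.

In the second case, every active gate $i$ has $|i-j|\le1$. It is a function of $\|\beta\|^2$ and of the $o_l$ with $|l-j|\le3$, and the corresponding $u_l$ are orthonormal. Thus
$$(\nabla_{\beta_k}s_i)^\top u_j=\lambda_i\beta_{jk},$$
where the scalar $\lambda_i$ does not depend on $k$ and is bounded independently of $k_0$. Consequently
$$(\nabla_{\beta_k}g)^\top u_j=\alpha_{jk}-U(\alpha_{jk})+\Big(\frac k{400}-\lambda\Big)\beta_{jk},\qquad\lambda=\sum_{i\in I}\lambda_iH_i .$$

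By Cauchy–Schwarz and $\|\beta\|<4$, we have $|\lambda|\le C\sqrt{k_0}$, with $C$ independent of $k_0$. Fix $k_0$ so that this is at most $k_0/400$. Then some $k$ has $|k/400-\lambda|\le1/800$. Since $A(\alpha_{jk})<1$, Lemma 7(iv) shows that the displayed vector has norm at least $0.01-4/800=0.005$. ∎

Let $C_0$ bound $\|\nabla\psi\|$ and $\|\nabla A_1\|$, and fix
$$r_0=\min\{1/4,\;c_0/(16C_0)\}.$$

### D.3 Frames

The ascending directions in our game are tangent to spheres. The next lemma provides coordinates for them.

**Lemma 9.** There are regular maps $E:\mathbb R^{q+1}\to\mathbb R^{(q+1)\times q}$ and $A_2:\mathbb R^{q+1}\to[0,\infty)$ with the following property. If $\|y\|\le2$ and $A_2(y)<1$, then $E(y)$ has orthonormal columns. If in addition $\|y\|\ge r_0$, then $E(y)^\top y=0$.

*Proof.* Let $\mathsf n(v)=(1-\chi_{0.005,0.01}(\|v\|))\,v/\|v\|$. For $l=0,\dots,l_0$ put
$$z_l=\frac{4l}{l_0r_0}\,y,\qquad\nu_l=\mathsf n\big(z_l-U(z_l)\big).$$
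Fix a universal $l_0$ so large that $\|\nu_l-\nu_{l-1}\|\le1$ whenever $\|y\|\le2$. Note that $\nu_0=-u_1$.

Let the columns of $E_0$ be an orthonormal basis of $u_1^\perp$, chosen as a function of $u_1$. With $w_l=\mathsf n(\nu_{l-1}+\nu_l)$, define
$$E=(\mathrm{Id}-2w_{l_0}w_{l_0}^\top)\cdots(\mathrm{Id}-2w_1w_1^\top)E_0,\qquad A_2=\sum_lA(z_l).$$
Both maps are regular.

If $A_2<1$, Lemma 7(iv) makes every $\nu_l$ a unit vector. The $l$-th factor is then a reflection that maps $\nu_{l-1}$ to $-\nu_l$. So the columns of $E$ are an orthonormal basis of $\nu_{l_0}^\perp$. If $\|y\|\ge r_0$, then $U(z_{l_0})=0$ and $\nu_{l_0}=y/\|y\|$. ∎

## Appendix E. The Hard Instance

Let $\delta>0$ be smaller than a universal constant. It will be of order $1/\kappa$. We write $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$.

### E.1 The base game

The minimizer controls $x\in\mathbb R^{q+1}$. The maximizer controls $y\in\mathbb R^{q+1}$, $b\in\mathbb R^q$ and $\tau\in\mathbb R$. Put $B=1-\|y\|^2$ and $r=\tau-\sqrt\delta$, and define
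$$\Theta(x,y)=\langle x,y\rangle-\tfrac\delta2\|y\|^2-\tfrac12(\|y\|-1)_+^2,$$
$$Q=\int_r^\infty\big(\min\{s,B-s\}\big)_+\,ds,\qquad S(s)=-\int_s^\infty\min\{1,(3-|s'|)_+\}\,ds'.$$
From now on $S$ and its derivative $S'$ are evaluated at $\tau/\sqrt\delta$. Note that $-5\le S\le0$. The base game is
$$F_0=\tfrac12\|x\|^2+\Theta-Q-\tfrac12\|b\|^2-\tfrac12(\tau+\sqrt\delta)_-^2+\delta S.$$

We have $Q=0$ if $B\le0$. If $B>0$, then $Q=B^2/4-r_+^2/2$ for $r\le B/2$, and $Q=(B-r)_+^2/2$ for $r\ge B/2$. Thus $Q$ is $C$-smooth, and
$$-\nabla_yQ=my,\qquad m=\big(\min\{B,2(B-r)\}\big)_+\le1,\qquad Q\le m^2/4 .$$

Let $\Theta^*=\max_y\Theta\ge0$. The maximum of $F_0$ over $(y,b,\tau)$ is $\frac12\|x\|^2+\Theta^*$, attained with $\tau=3/2$. So the maximizer's suboptimality in $F_0$ is
$$\Gamma=\Theta^*-\Theta+Q+\tfrac12\|b\|^2+\tfrac12(\tau+\sqrt\delta)_-^2-\delta S .$$

Let $g=\nabla_y\Theta=x-(1+\delta)y+\mathrm{Proj}(y)$, where $\mathrm{Proj}$ projects onto the unit ball. This formula shows that $y$ is within distance $\|g\|+2$ of the maximizer of $\Theta$. Since $\Theta$ is $\delta$-strongly concave in $y$,
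$$\Theta^*-\Theta\le\min\big\{\|g\|^2/(2\delta),\;\|g\|^2+2\|g\|\big\}.\tag{10}$$

### E.2 Hiding the slope in $\tau$

With $\chi=\chi_{1/4,1/2}$, define
$$M=\chi(\|y\|)\,B+\big(1-\chi(\|y\|)\big)\frac{\|x\|}{\|y\|},\qquad v=y+\frac xM,\qquad a=\sqrt{\frac M\delta}\,E(y)^\top v .$$
For a constant $K_0\ge1$ fixed below, let
$$\Xi=\chi_{1/16,1/8}(\|v\|)\;\chi(|M-B|)\;\chi(\tau)\;\big(1-\chi_{1,2}(M/(K_0\delta))\big),$$
$$\Pi=\delta\,\Xi\,\Big[\psi(a,b/\sqrt\delta)+r_0\big(A_1(a,b/\sqrt\delta)+A_2(y)\big)S\Big].$$
Both are set to zero where $M=0$. For $t\in[0,1]$, let $\gamma(t)=1-\chi_{0,1/2}(t)$ and
$$F_t=F_0-t\,\delta S+\gamma(t)\,\Pi .$$

We now bound the derivatives of $\Pi$. On the support of $\Xi$ we have $K_0\delta\le M\le3/2$, $\|y\|^2\le3/2$ and $\|x\|\le2M$. On this support, $\|y\|\le1/2$ implies $M\ge1/4$, and $\|y\|\ge1/4$ implies $\|x\|\ge M/8$. Hence $M$ is smooth there, and for $i+j\le2$,
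$$\|\partial_x^i\partial_y^jM\|\le CM^{1-i},\qquad\|\partial_x^i\partial_y^jv\|+\|\partial_x^i\partial_y^j\Xi\|\le CM^{-i},\qquad\|\partial_x^i\partial_y^ja\|\le C\sqrt{M/\delta}\;M^{-i}.$$
So each derivative of $\Pi$, up to order two, costs a factor $C\sqrt{M/\delta}$ in $y$, a factor $C/\sqrt{\delta M}$ in $x$, and a factor $C/\sqrt\delta$ in $b$ or $\tau$. In particular,
$$|\Pi|\le C\delta,\qquad\|\nabla_y\Pi\|\le C\sqrt{\delta M},\qquad\|\nabla_x\Pi\|\le C\sqrt{\delta/M},\qquad\|\nabla_{b,\tau}\Pi\|\le C\sqrt\delta.\tag{11}$$
After the substitution $x=\sqrt\delta X$, the function $\Pi$ is $C$-smooth. These constants do not depend on $K_0$. Fix $K_0$ so that $\|\nabla_x\Pi\|\le1/4$.

We also record that
$$\partial_\tau F_t=\big(\min\{r,B-r\}\big)_++(\tau+\sqrt\delta)_-+\varpi\sqrt\delta\,S'+O(\delta),\tag{12}$$
where
$$\varpi=1-t+\gamma(t)\,r_0\,\Xi\,(A_1+A_2)\ge0.$$
The first three terms of (12) are nonnegative. The last term comes from $\partial_\tau\Xi$, and it vanishes if $t=0$ or $\tau\le1/4$.

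**Lemma 10.** Let $G=\|\nabla_{y,b,\tau}F_t\|$. For all $t\in[0,1]$,
$$\|x+y\|^2\le C\|\nabla_xF_t\|^2+C\delta\,\mathbf 1_{t>0},\qquad\Gamma\le CG^2/\delta+C\delta\,\mathbf 1_{t>0}.$$

*Proof.* **The minimizer.** We have $\nabla_xF_0=x+y$. Consider a point in the support of $\Xi$. If $M\ge1/8$, then $\|\nabla_x\Pi\|\le C\sqrt\delta$. If $M<1/8$, then $\|y\|>0.6$ and $\|x\|=M\|y\|$, so $\|x+y\|\ge1/2\ge2\|\nabla_x\Pi\|$. The first inequality follows.

**The maximizer, $t=0$.** By (12), $G\ge\sqrt\delta$ when $\tau\le2\sqrt\delta$, and $G\ge\min\{\sqrt\delta,m/2\}$ always. For $\tau\ge2\sqrt\delta$ we have $-\delta S=\frac12(\sqrt\delta S')^2$. So the last three terms of $\Gamma$ are at most $CG^2$.

If $m\le2\sqrt\delta$, then $m\le2G$ and $\|g\|\le3G$, and we use the first bound in (10). Otherwise $G^2\ge\delta$ and $\|g\|\le G+1$, and we use the second. In both cases $\Gamma\le CG^2/\delta$.

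**The maximizer, $t>0$.** Put $\nu=\|g\|+m$. By (11) and (12),
$$\|g\|\le G+C,\qquad \|b\|+(\tau+\sqrt\delta)_-\le2G+C\sqrt\delta.$$
So (10) gives $\Gamma\le C(\nu+G^2+\delta)$. It therefore suffices to prove $\nu\le\varepsilon^{-2}(G^2/\delta+\delta)$ for a small universal $\varepsilon$. The constants below do not depend on $\varepsilon$. Suppose that this inequality fails. Then
$$\delta<\varepsilon^2\nu,\qquad G<\varepsilon\sqrt{\delta\nu}<\varepsilon^2\nu.\tag{13}$$

*Step 1: $\Xi=1$ near the point.* On the support of $\Xi$ we have $M\le C\nu$. Indeed, if $\|y\|\le1/2$, then $B\ge3/4$ and $r\le1/2$, so $m\ge1/2$. If $\|y\|\ge1/2$, then
$$\langle g,y\rangle\le\langle x,y\rangle=M\langle v-y,y\rangle\le-\tfrac38M\|y\|.$$
Hence (11) and (13) give $\|g+my\|\le C\varepsilon\nu$.

Since $m\|y\|\le m$, it follows that $m\ge\nu/3$. Thus $\|y\|<1$, $\nu\le3$ and $g=x-\delta y$. By (12),
$$\big(\min\{r,B-r\}\big)_+\le G+C\delta\le C\varepsilon\nu<m/2.$$
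The left side would equal $m/2$ if $r\ge B/2$. So $r<B/2$, $m=B$ and $r\le C\varepsilon$.

We conclude that $\|x+By\|\le C\varepsilon B$. By the definitions of $M$ and $v$,
$$|M-B|\le C\varepsilon B,\qquad\|v\|\le C\varepsilon,\qquad M\ge\nu/4>2K_0\delta,\qquad\tau<1/4 .$$
So $\Xi=1$ in a neighborhood of the point.

*Step 2: both alarms are below $1$.* By (12) and $r<B/2$, we have $G\ge\sqrt\delta$ if $|\tau|\ge2\sqrt\delta$, and $G\ge\varpi\sqrt\delta$ otherwise. By (13), $G<2\varepsilon\sqrt\delta$. Hence $\varpi<2\varepsilon$. For small $\varepsilon$ this forces $\gamma(t)=1$ and $A_1+A_2<1$. Thus Lemmas 8 and 9 apply at this point.

*Step 3: contradiction with Lemma 8.* Either $\|y\|\ge r_0$ and $E^\top y=0$, or $\|y\|<r_0$ and $M=B$. In both cases
$$E^\top\nabla_yF_0=E^\top\big(Mv+(B-M-\delta)y\big)=\sqrt{\delta M}\,a+O(\delta).$$

For a unit vector $\xi\in\mathbb R^q$, let $M'$ and $E'$ be the derivatives of $M$ and $E$ in the $y$-direction $E\xi$. The derivative of $a$ in that direction is
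$$\sqrt{\frac M\delta}\,\Big(\xi+E'^\top v+\frac{M'}{2M}E^\top v-\frac{M'}{M^2}E^\top x\Big).$$
The term $E'^\top v$ is $O(\varepsilon)$. Since $\nabla_yM$ is parallel to $y$, we have $M'=0$ when $\|y\|\ge r_0$. Otherwise $|M'|\le2r_0$, $M\ge15/16$, $\|v\|\le1/8$ and $\|x\|\le3M/8$. In either case the last two terms have total norm at most $r_0$.

Write $b'=b/\sqrt\delta$ and $\tilde\psi=\psi+r_0SA_1$. Using $\sqrt{\delta/M}\le2\varepsilon$, we obtain
$$\frac{E^\top\nabla_yF_t}{\sqrt{\delta M}}=a+(\mathrm{Id}+\mathcal E)\nabla_a\tilde\psi(a,b')+O(\varepsilon),\qquad\frac{\nabla_bF_t}{\sqrt\delta}=-b'+\nabla_b\tilde\psi(a,b'),$$
where $\mathcal E$ has operator norm at most $r_0$. By (13), both left sides are $O(\varepsilon)$. Therefore
$$\|(a+\nabla_a\psi,\,-b'+\nabla_b\psi)\|\le8C_0r_0+C\varepsilon\le c_0/2+C\varepsilon .$$
For small $\varepsilon$ this contradicts Lemma 8. ∎

### E.3 Making both PL conditions exact

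Let $u\in\mathbb R^q$ be a unit vector. We add variables $\omega,\omega',w\in\mathbb R^q$. The minimizer now controls $(X,\omega)$ and the maximizer controls $(y,b,w,\omega')$. Put
$$x=\sqrt\delta X,\qquad\tau=\langle u,w\rangle\,\chi_{3,4}(\|w\|),\qquad t=\big(1-\chi(\|\omega-u\|)\big)\big(1-\chi(\|\omega'-u\|)\big).$$
For a large universal constant $C_1$, define
$$f=F_t(x;y,b,\tau)-\frac{C_1}2(\|w\|-2)_+^2+\frac{C_1\delta}2\big(\|\omega-u\|^2-\|\omega'-u\|^2\big).\tag{14}$$

**Lemma 11.** There are universal constants $L_0,c_1$ such that $f$ is $L_0$-smooth and is $c_1\delta$-PL on both sides. Its duality gap is at most $1$ at the origin, and at least $1/4$ wherever $\tau\le\sqrt\delta$.

*Proof.* We have $|\tau|\le4$, so $|\partial_\tau F_t|\le C$. The maps $\tau$ and $t$ are regular. Smoothness therefore follows from Sections E.1 and E.2.

If $t>0$, then $\|\omega-u\|$ and $\|\omega'-u\|$ both exceed $1/4$. Also $|F_t-F_0|+|\partial_tF_t|\le C\delta$. For large $C_1$, each player's best response therefore sets its variable $\omega$ or $\omega'$ equal to $u$, which makes $t=0$. The maximizer can take $w=\frac32u$. Hence, up to an error of at most $C\delta\mathbf 1_{t>0}$, the two players' suboptimalities are
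$$\tfrac12\|x+y\|^2+\tfrac{C_1\delta}2\|\omega-u\|^2\qquad\text{and}\qquad\Gamma+\tfrac{C_1}2(\|w\|-2)_+^2+\tfrac{C_1\delta}2\|\omega'-u\|^2.\tag{15}$$

For large $C_1$ we also have $\|\nabla_\omega f\|\ge\frac12C_1\delta\|\omega-u\|$, because $\nabla_\omega t$ vanishes when $\|\omega-u\|\le1/4$. Thus
$$\delta\|\omega-u\|^2+\delta\mathbf 1_{t>0}\le C\|\nabla_\omega f\|^2/\delta,\tag{16}$$
and the same holds for $\omega'$.

Next let $\varphi=\partial_\tau F_t$. We claim that
$$|\varphi|+(\|w\|-2)_+\le C\|\nabla_wf\|.\tag{17}$$

- If $\|w\|\le2$, then $\nabla_wf=\varphi u$.
- If $\|w\|\ge3$, the gradient of the penalty dominates, since $C_1$ is large.
- If $2\le\|w\|\le3$, then $\nabla_wf=\varphi u-C_1(\|w\|-2)w/\|w\|$. Here $\varphi=0$ for $\tau\ge3/2$, and $\varphi>0$ for $\tau\le-3/2$. So $\mathrm{sign}(\varphi)\langle u,w/\|w\|\rangle\le3/4$. The squared norm of the sum is then at least a quarter of the sum of the squared norms.

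Now (15), (16), (17), Lemma 10 and $\nabla_Xf=\sqrt\delta\,\nabla_xF_t$ give both PL inequalities.

Finally, the best responses show that $P\ge0$ and $D\le-\frac12\|y\|^2-Q$. When $\tau\le\sqrt\delta$, this gives
$$\mathrm{Gap}\ge\tfrac12\|y\|^2+\tfrac14(1-\|y\|^2)_+^2\ge\tfrac14 .$$
At the origin the gap is $\frac14+(\frac52+C_1)\delta\le1$. ∎

## Appendix F. Proof of Theorem 3(c)

**Parameters.** Set $\delta=L_0/(c_1\kappa)$, which is small when $\kappa_0$ is large. Take the largest $d_0$ with $4q+1\le d$, and pad both players with unused coordinates. Then $d_0\ge c\sqrt d$. Since $d\ge\kappa^2$, we also have $\delta q\ge c\sqrt d$.

Draw the $u_j$ independently, with independent uniform entries $\pm d_0^{-1/2}$ on their blocks. Draw $u$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. Let $N$ be the query budget, and let $J$ be a sufficiently large constant multiple of $N+1$. By Hoeffding's inequality, (9) fails with probability at most $CJ^2e^{-cd_0}$.

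**The oracle.** Let $\mathbf e$ be the vector with $\omega$-block $-C_1\delta u$, $\omega'$-block $C_1\delta u$, and all other blocks zero. Define
$$\mathcal G(z;\xi)=\nabla f(z)+(4T\xi-1)\,\mathbf e,\qquad\xi\sim\mathrm{Bernoulli}\big(1/(4T)\big).$$
The noise is additive and unbiased, with variance at most $4TC_1^2\delta^2$ for each player. With probability at least $3/4$ all $T$ seeds are zero. In that case every query returns $\nabla f-\mathbf e$.

Call a point *quiet* if both of the following hold:

1. $|\tau|<\sqrt\delta$, $\|\omega-u\|>1/2$ and $\|\omega'-u\|>1/2$.
2. The point is outside the support of $\Xi|_{\tau=0}$, or $A_1=A_2=0$ there.

A nonnegative smooth function has zero gradient at its zeros. So at a quiet point $\nabla f-\mathbf e=\nabla f^\circ$, where
$$\begin{aligned}f^\circ={}&\tfrac12\|x\|^2+\Theta-\tfrac14B_+^2-\tfrac12\|b\|^2+\delta\,\Xi|_{\tau=0}\;\psi(a,b/\sqrt\delta)\\&-\tfrac{C_1}2(\|w\|-2)_+^2+\tfrac{C_1\delta}2\big(\|\omega\|^2-\|\omega'\|^2\big).\end{aligned}$$
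This function does not involve $u$. Fix the internal randomness of the algorithm and run it against the oracle $\nabla f^\circ$. We show that its queries and its output are all quiet with high probability.

**The first condition.** The run is independent of $u$, and $\tau=0$ when $\|w\|\ge4$. Also, $\|\omega-u\|\le1/2$ implies $\langle u,\omega/\|\omega\|\rangle\ge1/2$, and likewise for $\omega'$. By Hoeffding's inequality, condition 1 fails somewhere with probability at most $CJe^{-c\delta q}$.

**The second condition.** A *gate evaluation* at a matrix $z$ returns all active gates at $z$, their derivatives, and their vectors $u_j$. Under (9), computing $\nabla f^\circ$, $A_1$ and $A_2$ at one point takes a bounded number of successive gate evaluations. There are $l_0+1$ for the frame, one at $\beta$, and at most $2(2k_0+1)$ at the vectors $\alpha_{jk}$.

Number the gate evaluations of the whole run by $i=1,2,\dots$. Consider a truncated run in which evaluation $i$ treats all gates $j>4i+2$ as inactive. Stop this run if an evaluation finds more than two active gates. By induction, the argument $z$ of evaluation $i$ depends only on $u_1,\dots,u_{4i}$.

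By Lemma 7(i), whose proof does not use (9), truncation can change evaluation $i$ only if $\|z\|<4$ and $\|z^\top u_l\|^2>0.1$ for some $l>4i$. Such a matrix $z$ has at most $320$ squared singular values above $0.05$. One of the corresponding left singular vectors must then have squared inner product at least $1/320$ with $u_l$. Since $u_l$ is independent of $z$, this has probability at most $Ce^{-cd_0}$.

Take a union bound over $i$ and $l$. With probability at least $1-CJ^2e^{-cd_0}$, condition (9) holds and the truncated run equals the untruncated run. By the choice of $J$, the alarm is then never active, so condition 2 holds throughout.

**Conclusion.** For $N\le\exp(c\sqrt d)$, with $c$ small and $\kappa_0$ large, these failure probabilities sum to at most $1/4$. So with probability at least $1/2$, condition (9) holds, all seeds are zero, and all points of the run are quiet. The run on $f$ then equals the run on $f^\circ$. By Lemma 11, its output has duality gap at least $1/4$. By averaging, some fixed choice of $u$ and of vectors $u_j$ satisfying (9) gives $\mathbb E\,\mathrm{Gap}(\hat z)\ge1/8$.

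It remains to rescale. Replace $f(z)$ by $(\ell R^2/L_0)f(z/R)$ and scale the oracle accordingly, where $R$ is defined by
$$(\ell R/L_0)^2\cdot4TC_1^2\delta^2=\sigma^2 .$$
The new problem is $\ell$-smooth, is $\mu$-PL on both sides, and satisfies Assumption 1. All gaps are multiplied by
$$\frac{\ell R^2}{L_0}=\frac{c_1^2}{4C_1^2L_0}\cdot\frac{\kappa\sigma^2}{\mu T}=:8\epsilon_T .$$
Hence $\mathrm{Gap}(0)\le8\epsilon_T$ and $\mathbb E\,\mathrm{Gap}(\hat z)\ge\epsilon_T$. ∎
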